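# Rejoining as a Newcomer: The Price of Whitewash-Proof Online Dispatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing dispatcher that treats a returning worker as new invites whitewashing: a worker with a poor record leaves and rejoins in order to be explored again. We determine the cost of removing this incentive. There are $T$ subtasks and at most $N$ workers, at most $w$ of them present at once, and the dispatcher knows these three numbers. Workers have unknown lifespans and i.i.d. bounded rewards, hold one pseudonym at a time, and want as many subtasks as possible. Without incentive constraints the minimax regret is $\Theta(\sqrt{NT})$. If rejoining is free and must never pay, we prove that it is $\Theta(\sqrt{wNT})$, with all rates capped at $T$. Our dispatcher attains this rate, and even a coalition cannot raise its total against it. If rejoining costs a fee worth $\varphi$ subtasks, the rate is $\Theta(\sqrt{T(N+w\min\{N,T/\varphi\})})$. Thus a fee equal to an average worker's entire income improves the regret by at most a constant factor.**

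## I. Introduction

Chen et al. [1] dispatch video analytics subtasks to mobile workers through a volatile multi-armed bandit. When the pool changes, their dispatcher keeps its estimates of the remaining workers and initializes only the new ones. This reuse of information is its advantage over restarting. A worker that joins a second time is treated as new.

These workers are paid for each subtask, and they decide for themselves when to disconnect. We therefore ask: *how much of the advantage survives if no worker may profit from rejoining?* There are three difficulties.

First, a rejoining worker looks exactly like one departure followed by one arrival. The platform cannot turn newcomers away, since one of them may be the best worker.

Second, poor workers are not the only ones tempted. A good worker with an unlucky record may be recognized sooner under a new name.

Third, a worker that leaves changes what is learned about its competitors, and hence its own later share. An exact incentive guarantee must control these indirect effects.

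Earlier work does not settle the question. Volatile bandits [1–4] take arrivals at face value. Studies of cheap pseudonyms [5–7] examine cooperation and entry fees, and strategic bandits [8], [9] treat other manipulations.

In this paper we show that, in the worst case, none of the advantage survives. The optimal regret of a whitewash-proof dispatcher has order $\sqrt{wNT}$, which is also the cost of restarting an optimal learner at every change of the pool. We attain it by running the bandit on *tickets* issued on a fixed calendar, instead of on workers.

We then find the optimal order for every fee. We also find it, up to a logarithm, when rejoining may multiply a worker's income by a given factor. Finally, we show that logarithmic regret is impossible for a whitewash-proof dispatcher with a small fee, even with constant gaps and a single replacement.

## II. System Model

### A. Preliminary Case Studies

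**Newcomers first.** Lines 2–4 of Algorithm 2 in [1] send the next subtask to a new worker whenever there is one. In an otherwise fixed pool, a worker that rejoins before every subtask captures almost all of them, whatever its quality.

**Newcomers wait.** The platform could restart every $L$ rounds and admit newcomers only then. This gives a regret bound of order $NL+T\sqrt{w/L}$, which is at best $(wN)^{1/3}T^{2/3}$.

### B. System Settings and Models

TABLE I. MAJOR NOTATIONS

| Symbol | Description |
|---|---|
| $T$ | Number of rounds, one subtask each |
| $N,\ w$ | Bounds on the total and simultaneous numbers of workers |
| $[u_n,v_n],\ \mu_n$ | Lifespan and mean reward of worker $n$ |
| $A_t,\ \mu_t^*$ | Worker chosen, and best mean present, in round $t$ |
| $\varphi$ | Fee for rejoining, measured in subtasks |

**Workers.** Let $T\ge2$ and $2\le w\le N$. An *instance* fixes at most $N$ workers, each with a lifespan and a reward distribution on $[0,1]$. In every round, between $1$ and $w$ workers are present. Rewards are independent draws. They model the normalized per-subtask objective of [1] within one task and time slot. We do not treat the accuracy constraint that couples different slots.

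**Platform.** The dispatcher knows $T,N,w,\varphi$. In each round it sees the live pseudonyms, selects one, and observes the reward. Pseudonyms are independent uniform labels in $[0,1]$, so they carry no information.

**Strategies.** Worker $n$ receives a free pseudonym at $u_n$. Before any round of its lifespan it may drop its pseudonym for good. It may then take a fresh one, at once or later, for the fee $\varphi$. It holds at most one pseudonym at a time, and its decisions may depend on the instance and the whole past. Its utility is its number of subtasks minus its fees. An *honest* worker keeps its first pseudonym throughout its lifespan. A round with no live pseudonym is idle.

### C. Problem Formulation

When all workers are honest, the regret is
$$R=\sum_{t=1}^T\mathbb E[\mu_t^*-\mu_{A_t}].$$

A dispatcher is *whitewash-proof at fee $\varphi$* if, in every instance, honesty maximizes each worker's expected utility when the others are honest. Let $R^*(\varphi)$ be the infimum of the worst-case regret over such dispatchers.

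For $\alpha\ge1$, a dispatcher is *$\alpha$-proof* if, with no fee and the others honest, no strategy yields more than $\alpha$ times the honest expected number of subtasks. Let $R^*_\alpha$ be the corresponding minimax regret. The value $\alpha=\infty$ means no constraint.

## III. Online Algorithm Design

### A. Dispatch upon Tickets

A ticket belongs to one pseudonym and is cancelled when that pseudonym disappears. It remembers only the subtasks dispatched through it. A ticket with *credit* $h$ and rewards $X_1,\dots,X_k$ bids
$$b(0)=\infty,\qquad b(k)=\min_{1\le i\le k}\frac{h+X_1+\dots+X_i}{i}. \tag{1}$$
Each ticket also has an independent uniform key, used to break ties.

**Algorithm 1: Ticket Dispatch.** In each round:

1. Issue and expire tickets according to a schedule.
2. Give each live pseudonym a *fallback* ticket, which bids $-1$ and lasts one round.
3. Send the subtask to the owner of the highest-bidding ticket.
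4. Add the reward to that ticket's record only.

### B. Ticket Schedules

**Algorithm 2: Stipend Schedule.** Given an integer $L\ge w$, let $H=\sqrt{L/w}$ and $p=\lceil\sqrt{wL}\rceil$. Divide time into blocks of $L$ rounds.

1. In the first round of a block, give each live pseudonym a ticket of credit $H$.
2. In every round divisible by $p$, give each live pseudonym a ticket of credit $1$.
3. At the end of a block, expire all tickets.

Arrivals trigger nothing in this schedule, so rejoining can only destroy tickets. A good newcomer is discovered when one of its small tickets keeps bidding above the competition.

Two other schedules serve the relaxed requirements.

**Amnesty schedule (fee $\varphi\ge1$).** Use blocks of length $L=\lfloor\min\{\varphi,T\}\rfloor$. Let $Q=N+w\lceil T/L\rceil$ and $\varepsilon=\sqrt{Q/T}$. Each pseudonym gets one ticket in its first live round of each block, and the ticket expires with the block. In place of (1), it bids the running minimum of the MOSS index [10]:
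$$b(k)=\min_{1\le i\le k}\{\bar X_i+\psi(i)\},\qquad \psi(i)=\sqrt{\tfrac4i\ln^+\tfrac1{i\varepsilon^2}}.$$
Here $\bar X_i$ is the mean of the ticket's first $i$ rewards, and $b(0)=\infty$.

**Lottery schedule (factor $\alpha$).** Let $p=\lceil\sqrt{(1+w/\alpha)T/N}\rceil$ and $J=\lceil T/(Np)\rceil$. In every round divisible by $p$, each live pseudonym is eligible for a ticket of credit $1$. It receives its first $J$ tickets surely, and each later one independently with probability $1/\alpha$. These tickets do not expire.

## IV. Performance Analysis

Lemma 1 gives the incentive guarantees, Lemmas 2 and 3 bound the regret, and Lemma 4 drives the lower bounds under exact incentives. All implied constants are absolute.

**Preliminaries.** Draw each ticket's key and entire reward sequence in advance. This leaves the law of every run unchanged, because each dispatch reveals a fresh sample from the owner's distribution. Call the $(k+1)$-st use of a ticket a *job*, with lexicographic priority $(b(k),\text{key},-k)$. Bids are nonincreasing, so Algorithm 1 serves the highest-priority unserved job among the valid tickets.

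**Lemma 1.** *Compare a reference run with a second run that uses the same tickets, except that some are withheld or cancelled early, in any manner. Their unserved jobs are then called forfeited. Every job served by round $t$ in the reference run is served or forfeited by round $t$ in the second run.*

*Proof.* See Appendix A, via greedy matching. □

**Lemma 2.** *A ticket with bids (1), credit $h$ and mean reward $\mu$ satisfies*
$$\mathbb E\,\#\{k\ge0:b(k)\ge\mu+\delta\}\le(h+1)/\delta\quad(0<\delta\le1-\mu), \tag{2}$$
$$\Pr\big(\inf_k b(k)<\mu-\delta\big)\le e^{-8h\delta}\quad(\delta>0). \tag{3}$$

*Proof.* See Appendix B, via martingales. □

**Lemma 3.** *The stipend schedule has $R\le(84N+13\lceil T/L\rceil)\sqrt{wL}$.*

*Proof.* See Appendix C, using Lemma 2. □

**Lemma 4.** *Let the dispatcher be whitewash-proof at fee $\varphi$. Consider an instance and a window of $\ell$ consecutive rounds throughout which at least two workers are present. Let worker $j$ have Bernoulli($x$) rewards, join before the window and stay throughout it, receiving $m$ subtasks there in expectation. If $j$ is instead replaced at the start of the window by a Bernoulli($y$) newcomer, where $x,y\in[\frac14,\frac34]$, then the newcomer's expected number of subtasks in the window satisfies*
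$$m'\le m+\ell\sqrt{m\,\mathrm{kl}(x,y)/2}+\varphi,$$
*where $\mathrm{kl}$ is the Bernoulli relative entropy.*

*Proof.* See Appendix D, via a change of measure. □

**Theorem 1.** *Use the stipend schedule with $L=\max\{w,\lceil T/N\rceil\}$ and no fee.*

*(a) Let any coalition follow any joint strategy while the other workers are honest. For every $t$, its total number of subtasks in the first $t$ rounds is stochastically dominated by its total under honesty.*

*(b) If all workers are honest, then $R\le140\sqrt{wNT}$.*

*(c) If a fixed set of workers is honest and the rest follow arbitrary strategies, the regret against the best honest worker present is $O(\sqrt{wNT}\ln T)$. Rounds with no honest worker are omitted.*

*Proof.* See Appendix E, combining Lemmas 1–3. □

**Theorem 2.** *For every $\varphi\ge0$, with $T/0=\infty$,*
$$R^*(\varphi)=\Theta\Big(\min\Big\{T,\ \sqrt{T\big(N+w\min\{N,T/\varphi\}\big)}\Big\}\Big).$$

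*Proof.* See Appendix F, using Lemma 4 and Theorems 1 and 3. □

**Theorem 3.** *For $1\le\alpha\le\infty$, let $r_\alpha=\min\{T,\sqrt{(1+w/\alpha)NT}\}$. Then $R^*_\alpha=\Omega(r_\alpha)$ and $R^*_\alpha=O(r_\alpha\ln T)$. The lower bound holds even if only strategies that rejoin at predetermined times are constrained.*

*Proof.* See Appendix G. □

**Theorem 4.** *Let $N\ge w+1$, $T\ge4w$ and $\varphi\le\sqrt{wT}/8$. Every dispatcher that is whitewash-proof at fee $\varphi$ has regret $\Omega(\sqrt{wT})$ on some instance with means in $\{\frac14,\frac12,\frac34\}$ whose pool changes at most once.*

*Proof.* See Appendix H, using Lemma 4. □

With $N$ workers, the average income is $T/N$ subtasks. By Theorem 2, fees up to that size do not change the order of the regret. When $T\ge wN$ and $w$ is large, recovering $\sqrt{NT}$ takes a fee of order $w$ average incomes.

This conclusion about fees relies on exact incentives, because Lemma 4 uses a deviation triggered by a rare history. The conclusion without fees does not: by Theorem 3, the rate $\sqrt{wNT}$ persists even if workers are allowed to double their income.

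Lemma 1 of [1] states a bound that is logarithmic in the number of subtasks for fixed gaps and a fixed number of epochs. Theorem 4 shows that no whitewash-proof dispatcher has such a bound when rejoining is free.

## V. Related Work

### A. Bandits with Changing Arms

Sleeping, volatile and arriving arms are studied in [2–4]. Telescoping over adjacent gaps, which we use in Lemma 3, appears in Kleinberg et al. [2]. Tracking algorithms such as EXP3.S [11] obtain $\tilde O(\sqrt{wNT})$ by regarding the $w$ seats as arms, and scheduled retesting of poor arms is used in [12]. Our information bounds follow [11], and the window argument in Theorem 4 follows Garivier and Moulines [13].

These works impose no incentive constraint. The lower bound of [13] also needs changes to be hidden, whereas every change in our model is visible.

### B. Cheap Pseudonyms and Strategic Arms

Friedman and Resnick [5] show that free pseudonyms make distrust of newcomers essentially unavoidable in repeated cooperation, and they discuss entry fees. Feldman et al. [6] study newcomer penalties in peer-to-peer systems. The closest recent work [7] bounds what a newcomer can receive and gives an identity price sufficient to make fresh identities unprofitable. Shin et al. [8] prevent agents from replicating arms when the platform knows each arm's owner. Braverman et al. [9] study arms that withhold reward.

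To our knowledge, the minimax regret under a no-whitewashing constraint has not been determined before.

### C. Indices and Monotonicity

The index in (1) is an inflated sample mean [14], and its running minimum is analogous to Weber's prevailing charge [15]. That a greedy rule explores well when given many fresh arms is shown in [16]. Lemma 1 is the deletion argument for greedy matching of Karp et al. [17]. Reward sequences drawn in advance are used to prove monotonicity in bids in [18].

Our contribution is to apply these tools to calendar-issued copies of each worker, and to show that the resulting regret is optimal.

## VI. Conclusion

When pseudonyms are free, removing the incentive to rejoin raises the minimax regret from order $\sqrt{NT}$ to order $\sqrt{wNT}$, and ticket dispatch attains the latter. We leave open whether this rate is attainable without knowing $N$, and what happens when a worker can hold several pseudonyms at once.

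## Appendix

### A. Proof of Lemma 1

Let $U$ be the set of jobs unserved in the reference run. Let $U'$ be the set of jobs neither served nor forfeited in the second run. We show that $U'\subseteq U$ after every round.

This holds initially, and forfeiting preserves it. Suppose the reference run serves job $e$. If $e\notin U'$, the inclusion persists. If $e\in U'$, then $e$ is also the highest-priority valid job in $U'$, so the second run serves it too. □

### B. Proof of Lemma 2

Let $Y_k=h+\sum_{i\le k}(X_i-\mu-\delta)$, and let $\tau$ be the first $k$ with $Y_k<0$. The count in (2) equals $\tau$. Each step is at least $-1$, so for every $k$,
$$-1\le\mathbb EY_{\tau\wedge k}=h-\delta\,\mathbb E[\tau\wedge k].$$
Letting $k\to\infty$ proves (2).

By Hoeffding's lemma, $\exp\big(8\delta\sum_{i\le k}(\mu-X_i-\delta)\big)$ is a supermartingale starting at $1$. On the event in (3), it exceeds $e^{8h\delta}$ at some time. Ville's inequality gives (3). □

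### C. Proof of Lemma 3

Write $B=\lceil T/L\rceil$ and $\Delta_t=\mu_t^*-\mu_{A_t}$, and let $\beta_t$ be the winning bid. Call a round with $\Delta_t>0$ *high* if $\beta_t\ge\mu_{A_t}+\Delta_t/2$, and *low* otherwise.

**High rounds.** Block boundaries and pool changes split time into at most $B+2N$ deterministic segments. Within a segment, each worker has a fixed gap $\Delta$. By (2) with $\delta=\Delta/2$, a ticket contributes at most $2(h+1)$ to the expected regret of the segment's high rounds.

In a block, a worker receives at most one ticket of credit $H$ and at most $H+1$ tickets of credit $1$. Since $H\ge1$, it contributes at most $6(H+1)\le12H$ per segment. High rounds therefore cost at most
$$12(B+2N)\sqrt{wL}. \tag{4}$$

**Deficits.** Define
$$D_n(t)=\min\big(\mu_n-\inf_kb(k)\big)^+,$$
where the minimum is over the non-fallback tickets that $n$ holds in round $t$, and is $\infty$ if there are none. Every present worker satisfies $\beta_t\ge\mu_n-D_n(t)$. If its tickets have total credit $c$, then (3) and independence give
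$$\Pr(D_n(t)>\delta)\le e^{-8c\delta},\qquad \mathbb ED_n(t)\le 1/(8c). \tag{5}$$

**Low rounds.** Call a worker an *incumbent* if it was present in the first round of the current block, and an *entrant* otherwise. List the present entrants together with the best present incumbent $o$, if there is one. Order the list by decreasing mean, breaking ties in a fixed way. Its first element has mean $\mu_t^*$. A *link* is a consecutive pair $(i,i')$ in the list, with gap $\delta_{ii'}=\mu_i-\mu_{i'}$.

We claim that in a low round
$$\Delta_t\le4D_o(t)+4\sum_{\text{links }(i,i')}\delta_{ii'}\,\mathbf 1\{D_i(t)>\delta_{ii'}/4\}, \tag{6}$$
where the first term is omitted if there is no incumbent.

Put $z=\mu_t^*-\Delta_t/4$. Since $\beta_t<\mu_t^*-\Delta_t/2$, every present worker with mean at least $z$ has deficit greater than $\Delta_t/4$. Let $e=A_t$ if $A_t$ is an entrant, and $e=o$ otherwise. Then $e$ is listed and $\mu_e\ge\mu_{A_t}$.

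- If $\mu_e\ge z$, then $e\ne A_t$. Hence $e=o$, and the first term of (6) suffices.
- If $\mu_e<z$, consider the links whose upper worker has mean at least $z$. Their gaps sum to a number in $(\Delta_t/4,\Delta_t]$. Each has $D_i(t)>\Delta_t/4\ge\delta_{ii'}/4$, so the second term suffices.

This proves (6). By (5), its first term has total expectation at most $T/(2H)\le B\sqrt{wL}/2$.

Now fix a block and a link with gap $\delta>0$. Within the block, the upper worker holds exactly $j$ tickets from step 2 of the schedule for at most $p$ rounds. By (5), the link contributes at most
$$4\delta p\sum_{j\ge0}e^{-2\delta j}\le4\delta p\Big(1+\frac1{2\delta}\Big)\le6p\le12\sqrt{wL}.$$

The lists depend only on the instance, and each block starts without links. An arrival creates at most two links. A departure causes at most one deletion and one insertion, so it creates at most three. There are thus at most $5N$ pairs of a block and a link.

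Low rounds therefore cost at most $(60N+B/2)\sqrt{wL}$. Adding (4) completes the proof. □

### D. Proof of Lemma 4

The dispatcher cannot see the future. We may therefore assume that $j$ leaves when the window ends, that the other workers then present stay until $T$, and that nobody joins later.

Consider a hybrid process in which $j$ keeps its pseudonym, but its mean changes from $x$ to $y$ when the window starts. Let $m''$ be its expected number of subtasks in the window. By the chain rule, the relative entropy of the original history with respect to the hybrid history is $m\,\mathrm{kl}(x,y)$. Pinsker's inequality gives
$$m''\le m+\ell\sqrt{m\,\mathrm{kl}(x,y)/2}.$$

Now take the instance in which $j$ has mean $y$ from the start. Let $\Lambda\le3^T$ be the likelihood ratio of its rewards before the window, under mean $x$ against mean $y$. Let $j$ rejoin at the start of the window with probability $3^{-T}\Lambda$, and be honest otherwise.

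Weighting by $\Lambda$ turns the law of the earlier history into its law under mean $x$. From such a history, rejoining reproduces the replacement instance, and staying reproduces the hybrid. The expected gain over honesty is therefore exactly
$$3^{-T}(m'-m''-\varphi).$$
This cannot be positive, so $m'\le m''+\varphi$. □

### E. Proof of Theorem 1

(a) Index the tickets by physical worker, issue round and type, and take the honest run as the reference. A worker holds at most one pseudonym, so any strategy only withholds or cancels some of its own tickets. By Lemma 1, each worker outside the coalition receives at least as many subtasks by round $t$ as in the reference run. The reference run assigns all $t$ subtasks, so the coalition receives no more than it does there. This holds for every realization.

(b) If $T<wN$, the bound is trivial. Otherwise $L\le2T/N$ and $\lceil T/L\rceil\le N$. Lemma 3 then gives $R\le97\sqrt{2wNT}$.

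(c) Again assume $T\ge wN$, and measure gaps from the best honest worker present. Bound (4) still holds, since the tickets are a subset of the honest run's tickets.

In a low round, $\Delta_t\le\min\{1,2D_*(t)\}$, where $D_*(t)$ is the best honest worker's deficit. By (5), the rounds in which that worker is an incumbent cost at most $T/(4H)$ in total. Each entrant costs at most $p\big(1+\sum_{j=1}^{T}1/(4j)\big)$ during its first block. The sum is $O(\sqrt{wNT}\ln T)$. □

### F. Proof of Theorem 2

**Upper bound.** The dispatcher of Theorem 1 is whitewash-proof at every fee, and its regret never exceeds $T$. This covers the cases $\varphi\le T/N$ and $N\ge T$.

Otherwise $\varphi>1$, and the amnesty schedule has $Q\le2N+2wT/\varphi$. The bound $T$ suffices if $Q\ge T$, so assume $Q<T$.

Under this schedule, different blocks do not interact. In a block where a worker takes no fresh pseudonym, it can only forfeit tickets, so it gains nothing by the argument of Appendix E(a). In any other block it gains at most $L\le\varphi$ subtasks and pays at least $\varphi$. The schedule is thus whitewash-proof at fee $\varphi$.

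Let $\bar\beta_t$ be the winning bid clipped to $[0,1]$, and let $D_*(t)$ be the best present worker's deficit. For any $\varepsilon>0$,
$$\mu_t^*-\mu_{A_t}\le\min\{1,D_*(t)\}+\varepsilon+(\bar\beta_t-\mu_{A_t}-\varepsilon)^+. \tag{7}$$

Lemma 9.3 of [19] states that, for independent $1$-subgaussian noise, $0<\varepsilon<1$ and $x>0$,
$$\Pr\big(\exists i\ge1:\bar X_i+\psi(i)\le\mu-x\big)\le15\varepsilon^2/x^2.$$
Integrating gives $\mathbb ED_*(t)\le2\sqrt{15}\,\varepsilon\le8\varepsilon$.

By Hoeffding's inequality, the expected total contribution of one ticket to the last term of (7) is at most
$$1+\sum_{i\ge1}\psi(i)+\int_\varepsilon^\infty\sum_{i\ge1}e^{-2ix^2}dx\le1+\frac{2\sqrt{2\pi}}\varepsilon+\frac1{2\varepsilon}\le\frac7\varepsilon.$$
Fallback tickets contribute nothing, and there are at most $Q$ others. Hence $R\le9\varepsilon T+7Q/\varepsilon=16\sqrt{QT}$.

**Lower bound.** Theorem 3 with $\alpha=\infty$ gives $\Omega(\min\{T,\sqrt{NT}\})$. For the remaining term, set
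$$K=\lfloor w/2\rfloor+1,\qquad S=\Big\lfloor\min\Big\{\frac N4,\frac T{8\varphi+2}\Big\}\Big\rfloor.$$
If $S=0$, then $N<4$, $T<4$ or $T<16\varphi$, and the first bound suffices.

Otherwise let $\ell=\lfloor T/S\rfloor-1$, so that $\ell\ge\max\{1,8\varphi\}$ and $S\ell\ge T/3$. Put $\Delta=\frac18\min\{1,\sqrt{K/\ell}\}$.

We build an instance in $S$ periods, each consisting of one opening round and a window of $\ell$ rounds. In the opening round, the pool consists of $K$ Bernoulli($\frac12$) workers. If the pool stayed fixed, one of them would receive $m\le\ell/K$ subtasks in the window in expectation. Replace that worker, at the start of the window, by a newcomer with mean $\frac12+\Delta$.

Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, Lemma 4 gives
$$m'\le\ell/2+\ell/4+\ell/8.$$
The window therefore costs at least $\ell\Delta/8$.

If another period follows, replace the newcomer by a fresh Bernoulli($\frac12$) worker. After the last period, keep the pool fixed. Later choices do not affect earlier periods, and the instance uses $K+2S-1\le N$ workers. Its regret is at least
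$$\frac{S\ell\Delta}8\ge\frac1{192}\min\{T,\sqrt{KST}\}.$$
Since $KS=\Omega(w\min\{N,T/\varphi,T\})$, the proof is complete. □

### G. Proof of Theorem 3

**Lower bound.** Set $K=\lfloor w/2\rfloor$ and
$$S=\min\Big\{T,\Big\lfloor\frac{N-K+1}2\Big\rfloor\Big\},\qquad G=T\min\Big\{1,\frac\alpha K\Big\},\qquad \Delta=\frac18\min\Big\{1,\sqrt{\frac SG}\Big\}.$$
Take $S$ consecutive windows of $\ell=\lfloor T/S\rfloor$ rounds. The last pool stays for any remaining rounds.

The first instance has $K$ permanent Bernoulli($\frac12$) residents. Window $s$ also has its own Bernoulli visitor, with mean $\frac12+\Delta Z_s$, where the $Z_s$ are independent fair bits.

Averaged over the bits, some resident receives at most $T/K$ subtasks. If it rejoins at every window boundary, it receives at most $G$ in expectation. That run has the same law as the honest run on a second instance, in which this resident is replaced by a separate Bernoulli($\frac12$) *decoy* for each window. The second instance has $K-1+2S\le N$ workers, and we bound its regret.

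Given $Z_s=0$, the decoy and the visitor of window $s$ are exchangeable. They have a common expected number $g_s\le\ell/2$ of subtasks in that window. The bound on the decoys' total gives $\sum_sg_s\le2G$.

By the chain rule and Pinsker's inequality, the visitor's expected number given $Z_s=1$ is at most $\ell/2+\ell\Delta\sqrt{2g_s}$. By Cauchy–Schwarz, the regret averaged over the bits is at least
$$\frac\Delta2\Big(\frac{S\ell}2-2\ell\Delta\sqrt{SG}\Big)\ge\frac{\Delta S\ell}8\ge\frac{\Delta T}{16}.$$
This is $\Omega(r_\alpha)$, because $K\ge w/3$ and $S\ge\min\{T,N/4\}$.

**Upper bound.** If $N>T$, Theorem 1 suffices. Otherwise use the lottery schedule.

Fix a worker, and take as reference the run in which it is honest and receives every ticket for which it is eligible. As in Appendix E(a), no strategy earns it more than this run does. Under honesty in the actual schedule, each of these tickets is issued with probability at least $1/\alpha$, independently of the reference run. By Lemma 1, an issued ticket is used at least as often as in the reference run. The schedule is therefore $\alpha$-proof.

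For the regret, apply (7) with $\varepsilon=1/T$. By (2), each ticket contributes at most $\int_{1/T}^1(2/\delta)\,d\delta=2\ln T$ to the last term in expectation. The expected number of non-fallback tickets is at most
$$NJ+\frac{wT}{\alpha p}\le N+\Big(1+\frac w\alpha\Big)\frac Tp.$$
By (5), the first term of (7) has total expectation at most
$$Np\Big(1+\sum_{1\le j<J}\frac1{8j}\Big)+\frac T{8J}=O(Np\ln T).$$
The choice of $p$ gives the claim. □

### H. Proof of Theorem 4

Take a fixed Bernoulli pool with one worker of mean $\frac12$ and $w-1$ poor workers of mean $\frac14$. Let $\ell=\lceil\sqrt{wT}\rceil$, so that $8\varphi\le\ell\le T-1$. After round $1$, mark $\lfloor(T-1)/\ell\rfloor$ disjoint windows of length $\ell$.

Suppose that every poor worker receives more than $1/8$ subtask in expectation in every window. Then the fixed pool already has regret at least
$$\frac{w-1}{32}\Big\lfloor\frac{T-1}\ell\Big\rfloor=\Omega(\sqrt{wT}).$$

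Otherwise some poor worker has $m\le1/8$ in some window. Replace it, at the start of that window, by a newcomer of mean $\frac34$ who stays until $T$. Since $\mathrm{kl}(\frac14,\frac34)<1$, Lemma 4 gives
$$m'\le\tfrac18+\tfrac\ell4+\tfrac\ell8\le\tfrac\ell2.$$
Each subtask in the window that misses the newcomer costs at least $\frac14$, so the regret is at least $\ell/8$. □
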